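# Performance Limits of Regression over Adaptive Networks with Fixed or Periodic Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carpentiero, Matta and Sayed bounded the steady-state error of a network that learns an $M$-dimensional regression vector while agent $k$ broadcasts $x_k$ randomly selected entries per iteration. For white regressors, compression multiplies the contribution of agent $k$ to their bound by $M/x_k$. We determine how far this bound can be improved by deterministic linear strategies that keep the agents in agreement, use any number of internal variables, and broadcast $x_k$ numbers *per period*. Their expression becomes a lower bound, with the Perron vector confined to a polytope defined by the vertex cuts of the graph. This lower bound is tight on every directed graph when the budgets are equal and divide $M$, and we also give the exact optimum for all other budgets. Neither randomized nor differential compression is needed: it suffices to broadcast one fixed projection of the local estimate. For general regressors, the network matches a fusion center with the same budgets, for all data statistics, if and only if every vertex cut carries at least $M$ numbers.

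## I. Introduction

Adaptive networks learn from streaming data by alternating stochastic-gradient steps with exchanges among neighbors. When the model is large, these exchanges must be compressed. Carpentiero, Matta and Sayed [1] quantified the resulting loss for linear regression under the adapt-compress-then-combine (ACTC) strategy [2]. One of their two running examples is the randomized sparsifier, which sends $x_k$ entries out of $M$. For white regressors it inflates the contribution of agent $k$ by $M/x_k$, and the graph enters the main terms of the bound only through the Perron eigenvector.

This factor can be reduced, since error feedback can move the effect of compression to higher order in the step-size [3]; see also [4]. Other ways to send few numbers include partial diffusion [5], random projections [6], [7], and persistently exciting scalar messages [8]. In all these schemes the transmitted directions change until they cover the whole space. The agents must therefore share a schedule or a seed, or exchange indices.

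We ask what can be achieved with a limited amount of such variation, namely, with linear operations of period $T$. The case $T=1$ is of special interest, because every message then has a fixed meaning.

Fixed projections have been studied for two related problems. In matrix-weighted consensus [9], [10], the main question is whether the agents agree. In reduced-dimension estimation [11], [12], information flows one way, to a fusion center or along an acyclic graph. In an adaptive network, the same $x_k$ numbers must convey the agent's data, relay the data of the others, and distribute the estimate. To our knowledge the optimal error in this setting was unknown, even for scalar messages.

Our contributions are as follows.

- We characterize the directed graphs and budgets for which coordinated learning is possible. We show that a strategy storing only the current estimate is as good as any linear strategy (Theorem 1).
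- For white regressors we find the optimal first-order error on every directed graph. Period $T$ improves the best value of the main terms in [1] by at most a factor $T$. Vertex cuts determine whether this gain is attained (Theorem 2).
- For general regressors we identify the networks that match a fusion center. On these networks, compression is lossless when each budget covers the rank of the local regressors (Theorem 3).

The proofs borrow several ideas. Generic coefficients and disjoint paths are used as in network coding [13] and convex graph embeddings [14]. The exchange of left and right kernels in Appendix F is close to an argument in affine rigidity [15]. We also use diagonal stabilization [16], radial isotropic position [17], [18], its Brascamp–Lieb generalization [19], [20], and uncrossing [21].

**Notation.** For a vector $x$ and an index set $W$, $x(W)=\sum_{k\in W}x_k$. Sets used as subscripts select submatrices. The symbols $\|\cdot\|_F$, $\otimes$ and $A^+$ denote the Frobenius norm, the Kronecker product and the pseudoinverse. An infimum over the empty set is $+\infty$.

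## II. Background

There are $N\ge2$ agents on a directed graph. Agent $k$ hears the agents in $\mathcal N_k$, a set that includes $k$. At time $i$ it observes

$$d_{k,i}=u_{k,i}^\top w^o+v_{k,i},\qquad w^o\in\mathbb R^M .$$

The regressors have finite fourth moments and correlation matrix $R_k$. The noises have zero mean and variance $\sigma_k^2>0$. All regressors and noises are independent, and identically distributed over time. The instantaneous gradient is $g_{k,i}(w)=2u_{k,i}(u_{k,i}^\top w-d_{k,i})$.

The regressors are *white* if $R_k=r_kI_M$ with $r_k>0$. In that case we write $\rho_k=r_k/\sigma_k^2$.

### A. Linear Strategies

Agent $k$ holds a state $z_{k,i}$ of any finite dimension, with $z_{k,0}=0$, and an estimate $w_{k,i}$. Let $s_{k,i}=-\mu\,g_{k,i}(w_{k,i-1})$, where $\mu$ is the step-size.

**Assumption 1 (Linear periodic operations).** The broadcast message $y_{k,i}$ is a linear function of $z_{k,i-1}$ and $s_{k,i}$. The state $z_{k,i}$ is a linear function of these two vectors and of $\{y_{\ell,i}\}_{\ell\in\mathcal N_k}$. The estimate is a linear function of $z_{k,i}$. These maps are deterministic, independent of $\mu$, and $T$-periodic in $i$. Agent $k$ broadcasts $x_k\in\{1,\dots,M\}$ real numbers per period. □

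Thus $S$ numbers per iteration correspond to $x_k=TS$. Differential encoding, error feedback, momentum and gradient tracking are all allowed.

Regarding the $s_{\ell,j}$ as free inputs, we can write $w_{k,i}=\sum_\ell\sum_{j\le i}\Omega_{k\ell}(i,j)s_{\ell,j}$.

**Assumption 2 (Coordinated learning).** The limit $\Gamma_{\ell,j}=\lim_{i\to\infty}\Omega_{k\ell}(i,j)$ exists and does not depend on $k$. Moreover $\nu>0$, where

$$\Gamma_k=\frac1T\sum_{j=1}^T\Gamma_{k,j},\qquad H=2\sum_k\Gamma_kR_k,\qquad \nu=\lambda_{\min}\Big(\frac{H+H^\top}{2}\Big).\qquad\square$$

The first condition says that a gradient step eventually moves all estimates equally, in line with the coordination proved for ACTC in [1]. The product $\mu\nu$ is the contraction per iteration. A strategy satisfying both assumptions is *admissible*. We call the $\Gamma_k$ its *Perron matrices*, because uncompressed diffusion with Perron vector $\pi$ has $\Gamma_k=\pi_kI_M$.

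The simplest instance is the *adapt-project-combine* (APC) strategy:

$$\psi_{k,i}=w_{k,i-1}-\mu D_k\,g_{k,i}(w_{k,i-1}),\qquad y_{k,i}=C_k\psi_{k,i},\qquad w_{k,i}=\sum_{\ell\in\mathcal N_k}A_{\ell k}\,y_{\ell,i}. \tag{1}$$

All its matrices are fixed, and $C_k$ is $x_k\times M$. To run (1) with period $T$, an agent sends its message in $T$ pieces while summing its gradients for the next step. Then $\Gamma_{k,j}=\Gamma_k$ for all $j$, and the Perron matrices are unchanged.

### B. Steady-State Error

For $M\times M$ matrices $\Theta_1,\dots,\Theta_N$, let

$$\mathcal Q(\Theta)=\sum_k\sigma_k^2\,\mathrm{Tr}(\Theta_kR_k\Theta_k^\top).$$

**Lemma 1 (First-order error).** *For an admissible strategy and every $k$, the upper and lower limits of $\mathbb E\|w_{k,i}-w^o\|^2$ as $i\to\infty$ equal $\frac{\mu\nu}{2}(\mathcal E+o(1))$ as $\mu\to0$, where*

$$\mathcal E=\frac2\nu\int_0^\infty\mathrm{Tr}\big(e^{-tH}\Sigma e^{-tH^\top}\big)dt,\qquad \Sigma=\frac4T\sum_{j=1}^T\sum_k\sigma_k^2\,\Gamma_{k,j}R_k\Gamma_{k,j}^\top .$$

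*The matrices $\Theta_k=2H^{-1}\Gamma_k$ satisfy*

$$\sum_k\Theta_kR_k=I_M \tag{2}$$

*and $\mathcal E\ge\mathcal Q(\Theta)$. Equality holds if $H=\nu I_M$ and $\Gamma_{k,j}$ does not depend on $j$.*

*Proof:* See Appendix A. ∎

The number $\mathcal E$ compares strategies at equal adaptation speed. We denote by $\mathcal E^\star$ its infimum over admissible strategies with the given graph, period and budgets.

### C. The ACTC Benchmark

ACTC uses relative step-sizes $\alpha_k$, a Perron vector $\pi$ and a damping parameter $\zeta$. A sparsifier sending $x_k$ entries per iteration has compression parameter $\omega_k=M/x_k-1$.

For white regressors, the contraction per iteration is $2\mu\zeta\sum_k\alpha_k\pi_kr_k$. Divide the upper bound $\mu(\Delta_s+\Delta_\omega)$ of [1, Theorem 1] by half this contraction, and drop the network term that [1] discards for small $\zeta$. The result is

$$\Phi(p)=M\sum_k\frac{p_k^2}{\rho_k}\cdot\frac{M}{x_k},\qquad p_k=\frac{\alpha_k\pi_kr_k}{\sum_\ell\alpha_\ell\pi_\ell r_\ell}. \tag{3}$$

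Over all probability vectors $p$, the minimum of $\Phi$ is $M^2/\sum_kx_k\rho_k$. It is attained only at $p_k\propto x_k\rho_k$.

## III. Learning Performance of Linear Strategies

For a set $W$ of agents, let $\partial W$ be the set of agents outside $W$ that are heard by some member of $W$. Define the *cut polytope*

$$\mathcal P=\Big\{p\in\mathbb R_+^N:\ \sum_kp_k=1,\quad p(W)+\frac{x(\partial W)}{M}\ge1\ \text{ for all }W\neq\emptyset\Big\}.$$

**Theorem 1 (Feasibility and optimality of APC).**

*(a) An admissible strategy exists if and only if $\mathbb R^M$ has a basis made of $m_k$ vectors from the range of $R_k$, for $k=1,\dots,N$, with $m/M\in\mathcal P$. If every $R_k$ is nonsingular, this condition is equivalent to $\mathcal P\ne\emptyset$.*

*(b) The Perron matrices of any admissible strategy are limits of Perron matrices of APC strategies. Moreover, $\mathcal E^\star$ is the infimum of $\mathcal E$ over admissible APC strategies.*

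*Proof:* See Appendix D, which relies on Appendices B and C. ∎

The next theorem uses a random matrix. Call each of the $X=\sum_kx_k$ transmitted numbers a *slot*. A matrix partitioned by agents is *local* if its block $(k,\ell)$ vanishes for $\ell\notin\mathcal N_k$.

Draw $C\in\mathbb R^{X\times M}$ and a local $Z\in\mathbb R^{X\times X}$, with independent Gaussian free entries. Let $L$ be the orthogonal projection of $Z$ onto the space of local matrices satisfying $LC=0$. If $\mathcal P\neq\emptyset$, the left kernel of $L$ almost surely has dimension $M$ (Appendix C). Let the columns of $B\in\mathbb R^{X\times M}$ span it, and let $B_k$ be the rows belonging to agent $k$.

**Theorem 2 (Optimal error for white regressors).** *Let the regressors be white and $\mathcal P\neq\emptyset$.*

*(a) For all budgets,*

$$\mathcal E^\star\ge\min_{p\in\mathcal P}\Phi(p). \tag{4}$$

*Equality holds if the budgets are equal and divide $M$, and in particular for scalar messages.*

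*(b) For all budgets, with probability one,*

$$\mathcal E^\star=\int_0^\infty\frac{2}{\lambda^3}\,\max_{Y}\Big\{\lambda\dim Y-\sum_k\rho_k\dim(B_kY)\Big\}\,d\lambda , \tag{5}$$

*where $Y$ ranges over the subspaces of $\mathbb R^M$.*

*Proof:* See Appendix E. ∎

For general regressors, the benchmark is a fusion center that receives $x_k$ fixed linear functions of each gradient and distributes its estimate for free. This gives a reduced-dimension estimation problem of the type studied in [11]:

$$\mathcal E_{\rm fc}=\inf\{\mathcal Q(\Theta):\ \Theta\text{ satisfies (2)},\ \operatorname{rank}\Theta_k\le x_k\}.$$

Call the network *$M$-connected* if $x(\partial W)\ge M$ for every nonempty $W$ such that some agent lies outside $W\cup\partial W$. For scalar messages, this means that deleting fewer than $M$ agents leaves the graph strongly connected.

**Theorem 3 (Comparison with a fusion center).** *Let $X\ge M$. Then $\mathcal E^\star\ge\mathcal E_{\rm fc}$. Equality holds for all $\{R_k,\sigma_k^2\}$ if and only if the network is $M$-connected.*

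*Proof:* See Appendix F. ∎

### A. Comments on Theorems 1–3

*— The factor $M/x_k$.* In [1] this factor comes from the variance of the sparsifier. In (4) it reappears without any compression noise, because a Perron matrix has rank at most $x_k$. With $S$ numbers per iteration and $TS\le M$, we obtain

$$\mathcal E^\star\ge\frac{M}{TS}\cdot\frac{M}{\sum_k\rho_k}.$$

The second factor is the optimal uncompressed error [22]. Hence no period shorter than $M/S$, the period of round-robin transmission, can remove the loss.

*— The role of the graph.* A group of agents that hears fewer than $M$ numbers must own the missing fraction of the Perron weight. Suppose $T=1$ and the budgets are equal and divide $M$. Then fixed projections match the best value of (3) exactly when the vector $p_k\propto\rho_k$ lies in $\mathcal P$.

*— Lossless compression.* Suppose $\operatorname{rank}R_k\le x_k$ and $J=\sum_kR_k/\sigma_k^2$ is nonsingular. By the Gauss–Markov theorem, $\mathcal Q$ is minimized under (2) by taking $\Theta_k$ equal to $\sigma_k^{-2}J^{-1}$ times the projector onto the range of $R_k$. This choice meets the rank constraints. An $M$-connected network therefore has $\mathcal E^\star=\mathrm{Tr}\,J^{-1}$, the uncompressed centralized optimum. The normalized expression of [1] is at least $M/\max_kx_k$ times as large, since $\Delta_\omega\ge(\min_k\omega_k)\Delta_s$.

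*— Scope.* The results are first-order in $\mu$ and concern linear, coordinated strategies. The matrices in (1) are designed from the graph and the second-order statistics. The general construction does not quantify how small $\mu$ must be.

## IV. Illustrative Examples and Resource Allocation

The regressors are white throughout this section. In Examples 1 and 2, $\rho_k=\rho$ for all $k$.

**Example 1 (Regular graphs).** Take an undirected graph with degree $\Delta$, vertex connectivity $\Delta$, and $N>\Delta+1$, such as a hypercube. Let $x_k=TS$, with $\kappa=M/(TS)$ an integer.

If $\kappa\le\Delta$, the uniform vector lies in $\mathcal P$. If $\kappa>\Delta$, the singleton constraints force $p_k\ge1/(\Delta+1)$ for all $k$, which is impossible. Therefore

$$\mathcal E^\star=\begin{cases}\dfrac{M}{TS}\cdot\dfrac{M}{N\rho},&TS\Delta\ge M,\\[2mm] +\infty,&TS\Delta<M.\end{cases}\qquad\square$$

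**Example 2 (Ring and path).** Let $M=2$, $x_k=1$ and $N\ge3$. On a ring, an optimal strategy can be written explicitly. Set $\theta=\pi/N$, $c_k=(\cos k\theta,\sin k\theta)^\top$ and $c_k^\perp=(-\sin k\theta,\cos k\theta)^\top$. Use $D_k=I_2$, $C_k=c_k^\top$, and

$$w_k=\Big(\frac{y_k}2+\frac{y_{k+1}+y_{k-1}}{4\cos\theta}\Big)c_k+\frac{y_{k+1}-y_{k-1}}{2\sin\theta}\,c_k^\perp ,$$

with $y_0=-y_N$ and $y_{N+1}=-y_1$.

The messages evolve through a symmetric matrix with eigenvalues $\frac12+\frac{\cos((2j-1)\theta)}{2\cos\theta}$, for $j=1,\dots,N$. Two of these equal one, and the rest lie in $[-\frac12,\cos2\theta]$. Agreement thus takes order $N^2$ iterations, as for uncompressed averaging. The Perron matrices are $\frac2Nc_kc_k^\top$, so $\mathcal E=4/(N\rho)$.

Now delete one edge. Each end of the resulting path hears only one number, and $\mathcal P$ reduces to the point $(\frac12,0,\dots,0,\frac12)$. All the weight goes to the two least central agents, and $\mathcal E^\star=2/\rho$. This is the error of an isolated agent, and it is $N/2$ times the optimum of (3). □

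**Example 3 (Frozen masks).** Simply freezing the mask of the sparsifier can fail at any connectivity. Let $M=3$, and let each $C_k$ in (1) select one coordinate. Admissibility requires $\sum_\ell A_{\ell k}C_\ell=I_3$, so every neighborhood must contain all three coordinates.

Following an idea of Zelinka [23], take a clique on $3n$ agents and attach one new agent to each of its $n$-element subsets. This graph is $n$-connected. Yet some subset uses a single coordinate, so its attached agent has access to at most two. □

### A. Unequal Budgets

Any allocation that keeps the network $M$-connected nearly attains the optimum of (3), provided no agent dominates. Let $\bar\rho=\sum_kx_k\rho_k/M$ and suppose $\bar\rho>\rho_{\max}=\max_k\rho_k$. Then

$$\frac{M}{\bar\rho}\le\mathcal E^\star\le\frac{M}{\bar\rho-\rho_{\max}}.$$

The lower bound follows from (4). For the upper bound, let each agent in turn add a load $\rho_k$ to the $x_k$ least loaded coordinates. By induction, the loads differ by at most $\rho_{\max}$. Apply Theorem 3 and identity (10) below to the resulting coordinate projectors.

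Some gap in (4) can occur without divisibility. For two mutually connected agents with $M=3$, $x_k=2$ and $\rho_k=1$, its right side is $9/4$. Two planes in $\mathbb R^3$ always share a line, and Theorem 3 with (10) gives $\mathcal E^\star=5/2$.

## V. Conclusion

We found the limit of coordinated linear strategies for adaptive regression under a budget of numbers per period. For white regressors, the main terms of the ACTC upper bound form a lower bound for this class. For equal budgets dividing $M$, restricting the Perron vector to the cut polytope makes that bound exact. Internal variables bring no first-order gain, and vertex connectivity decides whether the network matches a fusion center. It remains open to find the fastest agreement compatible with the optimal error, and to learn the projections online.

## Appendix A: Proof of Lemma 1

Write $\|\cdot\|_2$ for the root-mean-square norm, $\tilde w_{k,i}=w_{k,i}-w^o$, and $a_i=\max_k\|\tilde w_{k,i}\|_2$. Constants $c$ do not depend on $\mu$ or $i$.

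The strategy is finite-dimensional and periodic, so the convergence in Assumption 2 is geometric in $i-j$. Hence $e_i=-w^o+\sum_\ell\sum_{j\le i}\Gamma_{\ell,j}s_{\ell,j}$ satisfies

$$\|\tilde w_{k,i}-e_i\|_2\le c\mu\big(1+\max_{j<i}a_j\big).$$

Expanding the gradients gives

$$e_i=(I-\mu H_i)e_{i-1}+\mu\xi_i+\mu\eta_i-2\mu\sum_k\Gamma_{k,i}R_k(\tilde w_{k,i-1}-e_{i-1}),$$

where $H_i=2\sum_k\Gamma_{k,i}R_k$ and

$$\xi_i=2\sum_k\Gamma_{k,i}u_{k,i}v_{k,i},\qquad \eta_i=-2\sum_k\Gamma_{k,i}(u_{k,i}u_{k,i}^\top-R_k)\tilde w_{k,i-1}.$$

Both are martingale differences, and $\|\eta_i\|_2\le ca_{i-1}$.

Let $\Pi_{i,j}=(I-\mu H_i)\cdots(I-\mu H_{j+1})$. A product over one period equals $I-\mu TH+O(\mu^2)$. Thus $\|\Pi_{i,j}\|\le2e^{-\mu\nu(i-j)/2}$ for small $\mu$, and $e_i^\circ=\mu\sum_{j\le i}\Pi_{i,j}\xi_j$ satisfies $\|e_i^\circ\|_2\le c\sqrt\mu$. Unrolling the recursion yields

$$\|\tilde w_{k,i}-e_i^\circ\|_2\le2e^{-\mu\nu i/2}\|w^o\|+c\mu\Big(\sum_{j\le i}e^{-\mu\nu(i-j)}a_{j-1}^2\Big)^{1/2}+c\mu\big(1+\max_{j<i}a_j\big). \tag{6}$$

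In particular, $a_i\le2\|w^o\|+c\sqrt\mu\,(1+\max_{j<i}a_j)$. By induction, $a_i\le4\|w^o\|+1$ for small $\mu$. Inserting this in (6) gives $\limsup_ia_i=O(\sqrt\mu)$. A second insertion gives $\limsup_i\|\tilde w_{k,i}-e_i^\circ\|_2=O(\mu)$.

Finally,

$$\mu^{-1}\mathbb E\|e_i^\circ\|^2=\mu\sum_{j\le i}\mathrm{Tr}\big(\Pi_{i,j}\,\mathbb E[\xi_j\xi_j^\top]\,\Pi_{i,j}^\top\big).$$

Group the terms by periods, let $i\to\infty$, and then let $\mu\to0$. By dominated convergence, this Riemann sum tends to $\nu\mathcal E/2$.

For the inequality, let $y(t)=e^{-tH}y_0$. By Cauchy–Schwarz and the definition of $\nu$,

$$\|Hy\|^2\ge\nu\,y^\top Hy=-\frac\nu2\frac{d}{dt}\|y\|^2 .$$

Integrate, and sum over the columns $y_0$ of $H^{-1}\Sigma^{1/2}$. This gives $\mathcal E\ge\mathrm{Tr}(H^{-1}\Sigma H^{-\top})$, which is at least $\mathcal Q(\Theta)$ by Jensen's inequality over $j$. Both steps are equalities in the stated case. ∎

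## Appendix B: Constraints on the Perron Matrices

Let $\mathcal I=\mathbb 1_N\otimes I_M$ and $\Gamma=[\Gamma_1,\dots,\Gamma_N]$.

**Lemma 2 (Static representation).** *For an admissible strategy, $\mathcal I\Gamma$ is a limit of real matrices $KL^{-1}G+E$, where $K$ and $L\in\mathbb R^{X\times X}$ are local, and $G$ and $E$ are block-diagonal. Consequently, for every nonempty $W$,*

$$\operatorname{rank}\,[\Gamma_k]_{k\notin W}\le x(\partial W). \tag{7}$$

*In particular, $\operatorname{rank}\Gamma_k\le x_k$.*

*Proof:* Apply the input $s_{k,j}=s_k/T$ during the first period, and zero afterwards. Let $y[n]\in\mathbb R^X$ collect the messages of period $n\ge0$, and let $w[n]$ collect the estimates at its end. Then $w[n]\to\mathcal I\Gamma s$.

From period to period, each agent is a finite-dimensional time-invariant linear system. The series $\hat y=\sum_nt^ny[n]$ and $\hat w=\sum_nt^nw[n]$ therefore satisfy

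$$\hat y=F(t)\hat y+G(t)s,\qquad(1-t)\hat w=K(t)\hat y+E(t)s .$$

The four matrices are rational in $t$, with $F,K$ local and $G,E$ block-diagonal. A message depends on other messages only through earlier iterations, so $F(0)$ is nilpotent. Hence $L(t)=I-F(t)$ is invertible as a rational matrix. Let $t\uparrow1$, avoiding the finitely many singular values of $t$. Abel's theorem gives the first claim.

Now fix such matrices, and let $s$ vanish on $W$. The vector $y=L^{-1}Gs$ satisfies $L_Wy=0$. These are $x(W)$ independent equations involving only the slots of $W\cup\partial W$. The restriction of $y$ to those slots thus lies in a space of dimension $x(\partial W)$. The output of any agent in $W$ is a linear function of this restriction. Rank bounds persist under limits, which proves (7).

Taking for $W$ all agents except $k$ gives the last claim. ∎

## Appendix C: Construction of APC Strategies

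Assume $\mathcal P\ne\emptyset$. For $m\in M\mathcal P$, the constraint for the complement of $\{k\}$ gives $m_k\le x_k$. The constraint for $\{k\}$ then gives $x(\mathcal N_k)\ge M$.

A *source set* is a set $\mathcal S$ of $M$ slots, with $m_k$ slots from agent $k$, such that $m\in M\mathcal P$. Its complement is denoted by $\mathcal U$. Source sets exist by the next lemma.

**Lemma 3 (Integrality).** *The vertices of $M\mathcal P$ are integer vectors.*

*Proof:* Fix $m\in M\mathcal P$. The function

$$m(W)+x(\partial W)=m(W)-x(W)+x\Big(\bigcup_{k\in W}\mathcal N_k\Big)$$

is submodular in $W$. Call a nonempty set tight if this function equals $M$. The full set is tight, and two intersecting tight sets have a tight intersection.

If $m$ is not integral, take a minimal tight set containing a fractional coordinate. Its total is an integer, so it contains two fractional coordinates. By minimality, no tight set separates them. We can then shift a small amount between the two in either direction, so $m$ is not a vertex. ∎

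A *design* is a pair $(C,L)$ with $C\in\mathbb R^{X\times M}$, $L\in\mathbb R^{X\times X}$ local, $LC=0$, and $\operatorname{rank}C_{\mathcal N_k}=M$ for every $k$. It is *regular* if two further conditions hold:

- every block $C_k$ has full row rank;
- for every source set, all principal minors of $L_{\mathcal{UU}}$ are nonzero.

For a regular design, $\operatorname{rank}L=X-M$. Let the $M$ columns of $B$ span the left kernel of $L$. Then $B_{\mathcal U}^\top=-B_{\mathcal S}^\top L_{\mathcal{SU}}L_{\mathcal{UU}}^{-1}$, so

$$\det B_{\mathcal S}\neq0\quad\text{for every source set }\mathcal S. \tag{8}$$

The map $(C,Z)\mapsto(C,L)$ of Section III multiplies each row of agent $k$, restricted to the slots of $\mathcal N_k$, by

$$I-C_{\mathcal N_k}(C_{\mathcal N_k}^\top C_{\mathcal N_k})^{-1}C_{\mathcal N_k}^\top .$$

This map is rational, and it produces every design on taking $Z=L$.

**Lemma 4 (Generic designs).** *Almost every $(C,Z)$ gives a regular design. In particular, regular designs are dense among designs.*

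*Proof:* Since $x_k\le M\le x(\mathcal N_k)$, the rank conditions on $C$ hold almost everywhere. A nonzero rational function vanishes only on a null set. It therefore suffices to fix $\mathcal S$ and exhibit one design in which the principal minors of $L_{\mathcal{UU}}$ are nonzero.

*Disjoint paths.* Draw an arc from slot $b$ to slot $a$ when the owner of $a$ hears the owner of $b$. Fix an agent $j$. We claim that $M$ disjoint paths, possibly of length zero, lead from $\mathcal S$ to the slots of $\mathcal N_j$.

Let $\mathcal Z$ be a set of slots meeting all such paths. Call a slot good if it reaches the slots of $\mathcal N_j$ by a path disjoint from $\mathcal Z$. Let $W$ consist of $j$ and the owners of good slots.

Every slot of $W\cup\partial W$ outside $\mathcal Z$ is good. Hence $\mathcal Z$ contains all slots of $\partial W$ and all source slots of $W$. It follows that $|\mathcal Z|\ge x(\partial W)+m(W)\ge M$. Menger's theorem proves the claim.

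*The design.* Let the local rows $L_{\mathcal U}$ be free, and set

$$L_{\mathcal S}=0,\qquad C_{\mathcal S}=I_M,\qquad C_{\mathcal U}=-L_{\mathcal{UU}}^{-1}L_{\mathcal{US}}.$$

Then $LC=0$.

For a given $j$, take $L_{aa}=1$ for $a\in\mathcal U$, take $L_{ab}=-1$ on each arc $b\to a$ of the $M$ paths, and set the other entries to zero. Then $L_{\mathcal{UU}}$ is invertible. Each row of $C$ along a path equals the row at its source, so $C_{\mathcal N_j}$ has rank $M$.

Thus $\det(C_{\mathcal N_j}^\top C_{\mathcal N_j})$ is a nonzero rational function of $L_{\mathcal U}$, for every $j$. So is each principal minor, as the choice $L_{\mathcal{UU}}=I$ shows. Choose $L_{\mathcal U}$ where none of these functions vanishes. ∎

**Lemma 5 (Realization).** *Fix a regular design and an invertible $\Lambda\in\mathbb R^{M\times M}$. Suppose $\operatorname{range}\Gamma_k\subseteq\operatorname{range}(\Lambda B_k^\top)$ for all $k$. Then some APC strategy satisfies the limit condition of Assumption 2 with Perron matrices $\Gamma_k$.*

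*Proof:* We use the Fisher–Fuller theorem [16]. If a real square matrix has nonzero leading principal minors, then multiplying it on the left by a suitable real diagonal matrix makes all its eigenvalues positive.

Fix a source set, and let $D$ be such a multiplier for $L_{\mathcal{UU}}$. Multiply the rows $\mathcal U$ of $L$ by $D$, and the rows $\mathcal S$ by $\varepsilon$. At $\varepsilon=0$ the result has $X-M$ positive eigenvalues. For small $\varepsilon>0$ it therefore has $X-M$ eigenvalues with positive real part. It still annihilates $C$, so zero is a semisimple eigenvalue of multiplicity $M$.

Multiplying by a small positive scalar, we obtain a local matrix $L^\sharp$ such that

$$(I-L^\sharp)^n\to C\,(B^{\sharp\top}C)^{-1}B^{\sharp\top}.$$

Here $B^\sharp$ is obtained from $B$ by multiplying its rows by nonzero scalars. Replacing $C$ by $CQ$ for an invertible $Q$, we may assume $(B^{\sharp\top}C)^{-1}=\Lambda$.

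Let $K_k$ be a left inverse of $C$ supported on the slots of $\mathcal N_k$. Define $A_k=[A_{1k},\dots,A_{Nk}]$ by

$$A_k=K_k+C_k^+\big[(I-L^\sharp)_k-C_kK_k\big].$$

This matrix is supported on $\mathcal N_k$, and it satisfies $A_kC=I_M$ and $C_kA_k=(I-L^\sharp)_k$. Strategy (1) becomes

$$y_i=(I-L^\sharp)y_{i-1}+\mathrm{blkdiag}\{C_kD_k\}\,s_i,\qquad w_{k,i}=A_ky_i .$$

Its Perron matrices are $\Lambda B_k^{\sharp\top}C_kD_k$. Since $C_k$ has full row rank, $C_kD_k$ can be any $x_k\times M$ matrix. ∎

## Appendix D: Proof of Theorem 1

*Part (a).* Suppose an admissible strategy exists, so that $\sum_k\Gamma_kR_k$ is invertible. By the Cauchy–Binet formula, there are $M$ independent columns of $\Gamma$ for which the corresponding rows of the stacked matrices $R_k$ are also independent. Let $m_k$ count those belonging to agent $k$. By (7), $M-m(W)\le x(\partial W)$, so $m/M\in\mathcal P$.

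Conversely, index the given basis by the slots of a source set $\mathcal S$ with counts $m_k$. Write its vectors as $h_a=R_kq_a$, where $k$ owns slot $a$. Take a regular design, and let $b_a^\top$ be the rows of $B$.

Set $\Gamma_k=\sum_ab_aq_a^\top$, summing over the source slots of agent $k$. By (8), the matrix $\sum_k\Gamma_kR_k=\sum_{a\in\mathcal S}b_ah_a^\top$ is invertible. Multiply each $\Gamma_k$ on the left by its inverse. Lemma 5 then gives an admissible strategy with $H=2I_M$.

The statement for nonsingular $R_k$ follows from Lemma 3.

*Part (b).* The idea is to feed the output of the static representation back into its input.

By part (a), $\mathcal P\neq\emptyset$. Right multiplication of each $\Gamma_k$ by an invertible matrix preserves both its range and the representation in Lemma 2. For small $\varepsilon>0$, multiply $\Gamma_k$ by

$$(R_k+\varepsilon I)\Big(\sum_\ell\Gamma_\ell(R_\ell+\varepsilon I)\Big)^{-1}.$$

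We may thus assume $\Gamma\mathcal I=I_M$, and undo this change at the end.

Take $\mathcal W=KL^{-1}G+E$ close to $\mathcal I\Gamma$, and put $C=L^{-1}G\mathcal I$. Let $K_k$ be the $k$-th block row of $K$. The determinant of $K_kC$ is a nonzero rational function of the free entries of $K,L,G$: take $L=I$ and use $x(\mathcal N_k)\ge M$. After a small perturbation, $V=\mathrm{blkdiag}\{K_kC\}$ is therefore invertible. Define

$$L'=L-GV^{-1}K,\qquad \mathcal M=V-KL^{-1}G .$$

The matrix $L'$ is local. Since $KC=V\mathcal I$, we have $L'C=0$ and $\mathcal M\mathcal I=0$. Invertibility of $K_kC$ gives $\operatorname{rank}C_{\mathcal N_k}=M$, so $(C,L')$ is a design.

Because $E$ is block-diagonal,

$$\mathcal M=\mathrm{blkdiag}\{(\mathcal W\mathcal I)_k\}-\mathcal W .$$

As $\mathcal W\to\mathcal I\Gamma$, this matrix tends to the projection $I-\mathcal I\Gamma$. That projection has nullity $M$, and the rows of $\Gamma$ span its left kernel. Hence $\mathcal M$ eventually has nullity exactly $M$, and its left kernel has a row basis $\Gamma'\to\Gamma$.

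The matrices $L'$ and $\mathcal M$ are the two Schur complements of $\begin{bmatrix}L&G\\K&V\end{bmatrix}$, so $L'$ also has nullity $M$. Put $B^\top=\Gamma'KL^{-1}$. Then

$$B^\top G=\Gamma'V,\qquad B^\top L'=0 .$$

Thus $B$ has rank $M$, it spans the left kernel of $L'$, and $\Gamma_k'=B_k^\top G_k(K_kC)^{-1}$.

By Lemma 4, $(C,L')$ is a limit of regular designs. They have the same nullity, so their left kernels have bases converging to $B$. Substituting these bases for $B$ in the formula for $\Gamma'_k$ gives matrices realized by Lemma 5. This proves the approximation claim.

Finally, normalize the approximating matrices on the left so that (2) holds. They remain realizable and have $H=2I_M$. By Lemma 1, their errors converge to $\mathcal Q(\Theta)$, which is at most the error of the original strategy. We have shown that

$$\mathcal E^\star=\inf\big\{\mathcal Q(\Theta):\ \Theta\text{ satisfies (2)},\ \operatorname{range}\Theta_k\subseteq\operatorname{range}(\Lambda B_k^\top)\big\}, \tag{9}$$

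where the infimum also runs over regular designs and invertible $\Lambda$. ∎

## Appendix E: Proof of Theorem 2

Put $\Psi_k=r_k\Theta_k$. Then (2) reads $\sum_k\Psi_k=I_M$, and $\mathcal Q=\sum_k\|\Psi_k\|_F^2/\rho_k$.

Suppose the range of $\Psi_k$ is restricted to that of an orthogonal projector $P_k$, and let $J=\sum_k\rho_kP_k$. Feasibility makes $J$ invertible, and $\Psi_k^\circ=\rho_kP_kJ^{-1}$ is then feasible. Every feasible $\Psi$, including $\Psi^\circ$, satisfies

$$\sum_k\mathrm{Tr}(\Psi_k^\top\Psi_k^\circ)/\rho_k=\mathrm{Tr}\,J^{-1}.$$

By Cauchy–Schwarz,

$$\min\mathcal Q=\sum_k\|\Psi_k^\circ\|_F^2/\rho_k=\mathrm{Tr}\,J^{-1}. \tag{10}$$

### A. The Lower Bound (4)

Given an admissible strategy, let $P_k$ project onto the range of $\Theta_k=2H^{-1}\Gamma_k$. Set $p_k=\mathrm{Tr}\,\Psi_k^\circ/M$. This is a probability vector, and

$$M\big(1-p(W)\big)=\mathrm{Tr}\Big(J^{-1/2}\sum_{k\notin W}\rho_kP_k\,J^{-1/2}\Big)\le x(\partial W).$$

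The inequality holds because the matrix has eigenvalues in $[0,1]$ and its rank is bounded by (7). Hence $p\in\mathcal P$.

Since $\operatorname{rank}\Psi_k^\circ\le x_k$, we have $\|\Psi_k^\circ\|_F^2\ge(Mp_k)^2/x_k$. Lemma 1 and (10) now give $\mathcal E\ge\Phi(p)$.

### B. Equality in (4)

First let $x_k=1$. Fix $p\in\mathcal P$ and a regular design, and let $b_k^\top$ be the rows of $B$. Following [17], define

$$Q(t)=\sum_ke^{t_k}b_kb_k^\top,\qquad\phi(t)=\log\det Q(t)-Mp^\top t .$$

By Lemma 3, $Mp$ is a convex combination of indicators of source sets. Cauchy–Binet and (8) give, for some $c>0$,

$$\det Q(t)\ge c\max_{\mathcal S}e^{t(\mathcal S)}\ge c\,e^{Mp^\top t}.$$

Thus $\phi$ is smooth and bounded below, so $\nabla\phi\to0$ along some sequence.

The matrices $\Psi_k=e^{t_k}Q^{-1/2}b_kb_k^\top Q^{-1/2}$ sum to $I_M$ and are allowed in (9). Along the sequence,

$$\|\Psi_k\|_F=\mathrm{Tr}\,\Psi_k=Mp_k+\partial_k\phi\to Mp_k .$$

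Hence $\mathcal E^\star\le\Phi(p)$.

For a common budget $x$ dividing $M$, apply this construction in dimension $M/x$, where the cut polytope is the same. Then take the Kronecker product of every matrix in (1) with $I_x$. The error tends to $x(M/x)^2\sum_kp_k^2/\rho_k=\Phi(p)$.

### C. The Formula (5)

Fix a regular design. Define

$$f(Y)=\sum_k\rho_k\dim(B_kY),\qquad \chi_B(\lambda)=\max_Y\{\lambda\dim Y-f(Y)\}.$$

Let $v(B)$ be the infimum of $\mathrm{Tr}\,J^{-1}$ over invertible $\Lambda$, where $P_k$ projects onto the row space of $B_k\Lambda^\top$. By (9) and (10), $\mathcal E^\star=\inf_Bv(B)$. We first show that

$$v(B)=\int_0^\infty2\lambda^{-3}\chi_B(\lambda)\,d\lambda . \tag{11}$$

*Lower bound.* Let $P_Y$ project onto $Y$. Then $\mathrm{Tr}(P_YP_k)\le\dim(B_k\Lambda^\top Y)$. Maximizing $\mathrm{Tr}[P_Y(\lambda I-J)]$ over $Y$ gives $\mathrm{Tr}(\lambda I-J)_+\ge\chi_B(\lambda)$. Now apply the identity

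$$\frac1a=\int_0^\infty2\lambda^{-3}(\lambda-a)_+\,d\lambda$$

to the eigenvalues of $J$.

*Upper bound.* We use the finiteness criterion for Brascamp–Lieb constants [19], in determinant form; see also [20]. Let $F_k$ be surjective linear maps on $\mathbb R^d$, and let $c_k>0$. Suppose $\sum_kc_k\dim(F_kY)\ge\dim Y$ for all subspaces $Y$, with equality for $Y=\mathbb R^d$. Then

$$\sum_kc_k\log\det(F_kQF_k^\top)-\log\det Q$$

is bounded below over positive definite $Q$.

In the complete affine-invariant metric, the gradient of this function has norm $\|\sum_kc_kP_k-I\|_F$, where $P_k$ projects onto the row space of $F_kQ^{1/2}$. Boundedness from below implies that this norm can be made arbitrarily small.

Starting from $Y_0=\{0\}$, choose $Y_j\supsetneq Y_{j-1}$ to minimize

$$\lambda_j=\frac{f(Y_j)-f(Y_{j-1})}{d_j},\qquad d_j=\dim Y_j-\dim Y_{j-1},$$

until $\mathbb R^M$ is reached. This is the Harder–Narasimhan construction. Injectivity of $B$ and minimality give $0<\lambda_1\le\lambda_2\le\cdots$.

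The induced surjections $Y_j/Y_{j-1}\to B_kY_j/B_kY_{j-1}$ meet the criterion with $c_k=\rho_k/\lambda_j$. In suitable coordinates on each quotient, the $\rho_k$-weighted sum of their projectors is therefore arbitrarily close to $\lambda_jI$.

In bases adapted to the flags $(Y_j)$ and $(B_kY_j)$, each $B_k$, viewed as a map onto its range, is block upper triangular. Its diagonal blocks are the induced surjections. Multiply block column $j$ by $\varepsilon^j$, which changes $\Lambda$. Multiply block row $j$ by $\varepsilon^{-j}$, which preserves the row space.

As $\varepsilon\to0$, the off-diagonal blocks vanish. The limit has full row rank, so the projectors converge. Hence $v(B)\le\sum_jd_j/\lambda_j$.

On the other hand, testing $Y=Y_j$ shows that $\chi_B(\lambda)\ge\sum_jd_j(\lambda-\lambda_j)_+$. The integral in (11) is thus at least $\sum_jd_j/\lambda_j$. This proves (11).

*Almost every design is optimal.* Allowing complex subspaces does not change $\chi_B$. Indeed, $\lambda\dim Y-f(Y)$ is supermodular. If $Y$ is a complex maximizer, then so are its conjugate $\bar Y$ and $Y+\bar Y$, and the latter has a real basis.

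For integers $(d,n_1,\dots,n_N)$, consider the complex matrices $B$ that admit a $d$-dimensional subspace $Y$ with $\dim(B_kY)\le n_k$ for all $k$. They form an algebraic set, because the complex Grassmannian is projective. There are finitely many such sets.

With the normalization $B_{\mathcal S}=I_M$, the matrix $B$ is a rational function of $(C,Z)$. Each of these algebraic sets therefore contains $B$ either for all regular designs or only for a null set of $(C,Z)$. It follows that almost every design minimizes $\chi_B(\lambda)$ among regular designs, simultaneously for all $\lambda$. Together with (11), this proves (5). ∎

## Appendix F: Proof of Theorem 3

Lemmas 1 and 2 give $\mathcal E^\star\ge\mathcal E_{\rm fc}$.

*Sufficiency.* Let the network be $M$-connected. Then every set of $M$ slots is a source set. Indeed, either $x(\partial W)\ge M$, or $\partial W$ is the complement of $W$ and $M-m(W)=m(\partial W)\le x(\partial W)$. Fix a regular design $(C^0,L^0)$ with left kernel $B^0$. By (8), any $M$ rows of $B^0$ are independent.

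Let $\mathcal O_k$ be the set of agents that hear $k$, including $k$. We have $x(\mathcal O_k)\ge M$. This is clear if $\mathcal O_k$ contains all agents. Otherwise, apply $M$-connectivity to its complement $W$, for which $\partial W\subseteq\mathcal O_k\setminus\{k\}$. Thus $B^0_{\mathcal O_k}$ has rank $M$.

We now parametrize designs by their left kernel. Given $B$ and a local $Z$, let $L$ be the projection of $Z$ onto the local matrices satisfying $B^\top L=0$. This map is rational wherever all $B_{\mathcal O_k}$ have rank $M$.

For a fixed source set, put $C_{\mathcal S}=I_M$ and $C_{\mathcal U}=-L_{\mathcal{UU}}^{-1}L_{\mathcal{US}}$. Where this is defined, the rows $\mathcal U$ span the row space of $L$, because $\operatorname{rank}L\le X-M$. Hence $LC=0$.

The pair $(C,L)$ is a regular design when finitely many rational functions of $(B,Z)$ are nonzero. They are all nonzero at $(B^0,L^0)$, where $L=L^0$ and $C$ has the same column space as $C^0$. Almost every $B$ therefore spans the left kernel of a regular design.

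Any $\Theta$ feasible for $\mathcal E_{\rm fc}$ factors as $\Theta_k=B_k^\top G_k$, with $B_k,G_k\in\mathbb R^{x_k\times M}$. Perturb $B$ so that it comes from a regular design, and normalize on the left to restore (2). By (9) and continuity, $\mathcal E^\star\le\mathcal Q(\Theta)$.

*Necessity.* Suppose $W$ is nonempty, $x(\partial W)<M$, and some agent lies outside $W\cup\partial W$. Choose $B\in\mathbb R^{X\times M}$ with any $M$ rows independent. Set $R_k=B_k^\top B_k$ and $\sigma_k=1$.

With $U=[\Theta_1B_1^\top,\dots,\Theta_NB_N^\top]$, condition (2) becomes $UB=I_M$, and

$$\mathcal Q(\Theta)=\|U\|_F^2=\|B^+\|_F^2+\|U-B^+\|_F^2 .$$

The choice $U=B^+$ is attainable with $\operatorname{rank}\Theta_k\le x_k$, so $\mathcal E_{\rm fc}=\|B^+\|_F^2$.

The columns of $B^+$ belonging to agents outside $W$ have rank $\min\{M,X-x(W)\}$, which exceeds $x(\partial W)$. For an admissible strategy, (7) bounds the rank of those columns of $U$ by $x(\partial W)$. This is a closed condition, so $\|U-B^+\|_F$ is bounded away from zero. Hence $\mathcal E^\star>\mathcal E_{\rm fc}$. ∎
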